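# Measuring and Matching Feature Quality in Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank aggregation when both the item features and the pairwise comparisons may be wrong. We ask how many random comparisons are needed to estimate the Kendall error of the best feature-based ranking, or to rank as well as it does, within ε. The answer depends on the comparison noise. Under flip-sign noise of unknown rate, a number of comparisons independent of the number of items $n$ suffices to match the best feature-based ranking, while measuring its error takes $\Theta(\sqrt n)$. If the flip probability may vary from pair to pair, both tasks take $n^{1-\epsilon^{\Theta(1)}}$ comparisons. This is polynomially sublinear for every fixed ε, with no assumption on the features, but no single exponent below one works for all ε. The power of ε necessarily diverges as the noise bound approaches 1/2. For models with γ-separated win rates, we determine the complexity to be $n^{1-\Theta(\gamma\epsilon)}$. Our main estimator assembles a virtual butterfly tournament from the rare small trees in the comparison graph.

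## 1 Introduction

Ranking $n$ items from random pairwise comparisons takes $\Omega(n)$ comparisons, even if a small constant fraction of the pairs may be misordered [16]. Chiang, Hsieh and Dhillon [3] proposed to pass this barrier with item features. Their guarantees are sublinear when the features explain the true scores well, and they allow each comparison to be flipped with a common probability.

The quality of the features, however, is defined through the unknown scores. A user of such a method would want to know how accurate the feature-based ranking really is, and whether other feature weights would do better. Validation on held-out comparisons does not settle this, because when a comparison contradicts the features, either may be at fault. With $o(n)$ comparisons there is typically no repeated pair to consult, and almost all items are never seen.

We ask whether the two sources of error can nevertheless be separated below the $\Omega(n)$ barrier. They can, because the true comparisons are transitive. The cost is governed by the size of the trees that must appear in the comparison graph. Our contributions are the following.

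- We give an estimator that measures and matches the best linear ranking with $n^{1-\mathrm{poly}(\epsilon)}$ comparisons. It works for arbitrary features and arbitrary flip probabilities bounded away from 1/2.
- We prove lower bounds of the same form. We also show that the degree of the polynomial must grow as the noise bound approaches 1/2.
- We obtain the rate $n^{1-\Theta(\gamma\epsilon)}$ for separated win rates, and the rate $\Theta(\sqrt n)$ for measuring quality under flip-sign noise.

## 2 Problem Setup and Related Work

**Problem Setup.** The items have distinct unknown scores $\mathbf s\in\mathbb R^n$ and a known feature matrix $X\in\mathbb R^{n\times d}$. For a score vector $\pi$, let $S_\pi(i,j)=\operatorname{sgn}(\pi_i-\pi_j)$, and write $S=S_{\mathbf s}$. Let $r(i)=|\{j:s_j\le s_i\}|/n$ be the normalized true rank.

We observe $m$ independent triples $(i_t,j_t,P_t)$. The pair is uniform on $[n]^2$. Given the pair, $P_t\in\{\pm1\}$ has mean $A(i_t,j_t)$, where $A$ is an unknown antisymmetric matrix. The outcome $+1$ means that $i_t$ wins. We use normalized sums: $(Af)(i)=\mathbb E_jA(i,j)f(j)$ and $\langle f,g\rangle=\mathbb E_if(i)g(i)$.

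For a known $\gamma\in(0,1)$ we consider three noise classes.

- **Flip-sign noise, $\mathcal F_\gamma$.** Here $A=aS$ for an unknown $a\in[\gamma,1]$. This is the noise model of [2, 3].
- **Bounded noise, $\mathcal B_\gamma$.** Here $A(i,j)\ge\gamma$ whenever $s_i>s_j$. Each pair has its own flip probability, which is at most $(1-\gamma)/2$.
- **Separated win rates, $\mathcal W_\gamma$.** The vector $b=A\mathbf 1$ satisfies $b(i)-b(j)\ge\gamma(r(i)-r(j))$ whenever $r(i)-r(j)\ge n^{-1/3}$.

Both of the last two classes contain the first. A Bradley–Terry model whose scores are drawn from a bounded density on a bounded interval lies in $\mathcal W_\gamma$ with high probability, for a suitable γ.

**Evaluation Metric.** We use the normalized Kendall distance, counting a tie as half an error:
$$D(\pi,\mathbf s)=\frac12-\frac1{2n(n-1)}\sum_{i,j}S_\pi(i,j)S(i,j).$$
The quality of the features is $\mathrm{OPT}=\min_{\mathbf w}D(X\mathbf w,\mathbf s)$. There are two tasks.

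> **Measuring:** output a number within ε of OPT.
>
> **Matching:** output any $\hat\pi\in\mathbb R^n$ with $D(\hat\pi,\mathbf s)\le\mathrm{OPT}+\epsilon$.

An algorithm solves a task on a class if it succeeds with probability at least 2/3 on every instance of the class. The output $\hat\pi$ need not be linear in the features, so our lower bounds also cover the scores $X\mathbf w+\mathbf r$ of [3]. Throughout, $d$, γ and $\epsilon\in(0,1)$ are fixed and $n$ is sufficiently large.

**Related Work.** Mao, Weed and Rigollet [13] show that the minimax Kendall error on $\mathcal B_\gamma$ is of order $\min\{1,n/(\gamma^2m)\}$, for γ bounded away from one. Learning the whole ranking therefore solves both tasks with $O(n/(\gamma^2\epsilon))$ comparisons. Choosing the linear ranking that best fits the data needs a sample size independent of $n$, but it guarantees only $\mathrm{OPT}/\gamma+\epsilon$. We know of no earlier sublinear bound for either task on $\mathcal B_\gamma$.

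Within the Bradley–Terry model, Fan, Hou and Yu [5] study inference for covariate effects, and Jadbabaie, Makur and Shah [9] estimate the distribution of skills. Both use many comparisons per item. Kunisky, Spielman and Yu [11] detect a hidden ranking under flip-sign noise with a two-edge statistic, which we reuse in Theorem 4. Kong and Valiant [10] ask the analogous question for regression and classification, where they estimate the best attainable accuracy from too few samples to learn.

Several of our tools have earlier sources. Leighton and Plaxton [12] showed that a noiseless butterfly tournament ranks most players accurately. Our noisy analysis is a polarization argument in the sense of Arıkan [1], with the potential $\sqrt{p(1-p)}$ used for polar codes [7]. Moment matching and collision thresholds are familiar from distribution estimation [14, 15]. The information carried by all tree densities of a graphon is characterized in [6].

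## 3 Evaluating Rankings by Butterfly Histories

Imagine a tournament in which, in each round, an item meets a fresh opponent with the same history of wins and losses. The density of the items with history $z$ obeys
$$f_\varnothing=\mathbf 1,\qquad f_{z\pm}=f_z\cdot(1\pm Af_z).\tag{1}$$
We cannot run this tournament, since we do not choose the pairs. We also cannot estimate $f_z(i)$ for a typical item. But after $h$ rounds, $f_z$ is a polynomial in $A$ whose terms are trees with fewer than $2^h$ edges. Averages of such terms can be estimated from a sublinear sample.

Let $\mathcal N$ be a finite set of linear rankings such that every $X\mathbf w$ has a representative $\pi\in\mathcal N$ with $|D(X\mathbf w,\mathbf s)-D(\pi,\mathbf s)|\le\epsilon/3$ for all $\mathbf s$. Our procedure, Evaluation by Butterfly Histories (EBH), has three steps.

1. For all $z,z'\in\{\pm\}^h$, estimate $M(z,z')=\langle f_z,Af_{z'}\rangle$. Let $H(z,z')\in\{\pm1\}$ be the sign of the estimate, chosen arbitrarily at zero.
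2. For each $\pi\in\mathcal N$, compute an estimate $\hat c(\pi)$ of
$$c_H(\pi)=4^{-h}\sum_{z,z'}H(z,z')\,\langle f_z,S_\pi f_{z'}\rangle.\tag{2}$$
3. Return the minimum of $(1-\hat c(\pi))/2$ over $\mathcal N$, together with a minimizer.

**Connection to validation.** If $H$ is replaced by $M$ in (2), each pair of histories is weighted by the reliability of its comparisons. Ordinary validation weights pairs of items in the same way, and this is the source of its bias. Taking signs removes the unknown weights. It is justified because long histories nearly determine the true rank.

## 4 Sample Complexity Analysis

Section 4.1 shows what can be estimated from a sparse sample. Sections 4.2 and 4.3 give upper and lower bounds for bounded noise, and Section 4.4 treats the other two classes. All proofs are in Appendix A.

### 4.1 Preliminaries

Let $F=(V,E)$ be a forest with oriented edges, and let $G:[n]^V\to[-1,1]$ be a known function. Their *forest average* is
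$$t(F,G)=n^{-|V|}\sum_{\phi:V\to[n]}G(\phi)\prod_{(u,v)\in E}A(\phi_u,\phi_v).$$
To estimate it, give each edge its own batch of $m_0$ comparisons. On that edge, replace $A$ by $\hat A=(n^2/m_0)\sum_tP_t\,\mathbf e_{i_t}\mathbf e_{j_t}^T$.

**Lemma 1 (Estimating Forest Averages).** *Suppose $|E|\le k$ and $m_0\ge\Gamma n^{1-1/k}$. Then this estimator is unbiased and has variance at most $(1+1/\Gamma)^k-1$.*

Take medians over $O(\log 2N)$ independent repetitions. It follows that any $N$ such averages can be estimated simultaneously within ξ, with probability 9/10, from
$$C(k,\xi)\,n^{1-1/k}\log 2N\tag{3}$$
comparisons.

### 4.2 Guarantees for Bounded Noise

By induction on (1), each $f_z$ is nonnegative and has mean one. This uses $|Af_z|\le1$ and $\langle f_z,Af_z\rangle=0$. Also $2^{-h}\sum_zf_z=\mathbf 1$. Thus if $z$ is uniform on $\{\pm\}^h$ and $i$ is drawn from $f_z/n$, then $i$ is uniform.

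**Lemma 2 (Histories Determine Ranks).** *Consider an instance of $\mathcal B_\gamma$ and put $\beta=e^{-\gamma^2h/8}$. Draw $z$ uniformly, and then draw $i,i'$ independently from $f_z/n$. Then $\mathbb E|r(i)-r(i')|\le\beta/2$.*

**Lemma 3 (Removing the Noise Weights).** *Let $c(\pi)=\mathbb E_{i,j}S_\pi(i,j)S(i,j)$. Suppose that every estimate in Step 1 has error at most ξ. Then, on $\mathcal B_\gamma$, every π satisfies*
$$|c_H(\pi)-c(\pi)|\le2(\beta+\xi)/\gamma.$$

**Theorem 1 (Guarantee for Bounded Noise).** *EBH solves both tasks on $\mathcal B_\gamma$ with $C(\gamma,\epsilon)\,d\,n^{1-1/k}$ comparisons, where*
$$k\le\big(10/(\gamma\epsilon)\big)^{7/\gamma^2}.$$

### 4.3 Lower Bounds for Bounded Noise

A *template* consists of a real interval Ω, a measurable antisymmetric kernel $A:\Omega^2\to[-1,1]$, and two atomless probability measures $\mu_1,\mu_2$ on Ω. Its *gap* is
$$\Delta=\iint\operatorname{sgn}(x-y)\,d\mu_1(x)\,d\mu_2(y).$$
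Call the template *$k$-blind* if, for every oriented tree $(V,E)$ with at most $k$ edges, the integral
$$\int\prod_{(u,v)\in E}A(x_u,x_v)\prod_{v\in V}d\mu_{\sigma(v)}(x_v)$$
is the same for all colorings $\sigma:V\to\{1,2\}$. A blind template with a positive gap describes two populations, one stronger than the other, that no small tree of comparisons can tell apart.

A template gives three priors, indexed by $\kappa\in\{+1,-1,0\}$. In each, item $i$ has the single feature $-i$, the scores are independent, and $A(i,j)=A(s_i,s_j)$. The scores in the first and second halves of $[n]$ have laws $(\mu_1,\mu_2)$, $(\mu_2,\mu_1)$ and $(\mu_1,\mu_1)$, respectively.

**Lemma 4 (Reduction to Blind Templates).** *Suppose a template is $k$-blind with $k\ge1$ and $\Delta>8\epsilon$. Suppose each of its priors lies in a given class with probability tending to one. Then each task needs more than $n^{1-1/k}$ comparisons on that class.*

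**Theorem 2 (Lower Bounds for Bounded Noise).** *Already for $d=1$, each task on $\mathcal B_\gamma$ needs more than $n^{1-\delta}$ comparisons in the following cases:*

a. *$\delta=35\sqrt{\epsilon/(1-\gamma)}$, if $\epsilon\le(1-\gamma)/300$;*

b. *$\delta=\epsilon^{\gamma^{-1/5}/104}$, if $\gamma\le20^{-5}$ and $\epsilon\le10^{-6}$.*

Part (a) applies however small the positive noise bound is. Part (b) rests on a recursive construction in which each thin layer of added items doubles the tree size needed to see the items inside it. Theorems 1 and 2 together give the main result.

**Corollary 1 (Sample Complexity for Bounded Noise).** *Let $m^*$ be the sample complexity of either task on $\mathcal B_\gamma$, and put $\delta^*=1-\limsup_n\log m^*/\log n$. As $\epsilon\to0$ with γ fixed,*
$$\max\Big\{\frac12,\frac{\gamma^{-1/5}}{104}\Big\}-o(1)\ \le\ \frac{\log\delta^*}{\log\epsilon}\ \le\ \frac7{\gamma^2}+o(1).$$

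In particular, no bound of the form $n^{1-(\gamma\epsilon)^C}$ holds with an absolute constant $C$.

### 4.4 Guarantees for Structured Noise

When win rates reveal the order, stars can take the place of the deep trees in EBH. In this case we find the exponent in terms of both parameters.

**Theorem 3 (Separated Win Rates).** *There are absolute constants $c_0,C_0,\epsilon_0>0$ with the following properties. Both tasks can be solved on $\mathcal W_\gamma$ with $C(\gamma,\epsilon)\,d\,n^{1-c_0\gamma\epsilon}$ comparisons. If $\gamma\le1/8$ and $\epsilon\le\epsilon_0$, each task needs more than $n^{1-C_0\gamma\epsilon}$ comparisons, already for $d=1$.*

Under flip-sign noise the two tasks have different complexities. The first claim below is standard and is included for comparison.

**Theorem 4 (Flip-Sign Noise).** *On $\mathcal F_\gamma$, matching can be solved with $O(d\log(2/\epsilon)/(\gamma\epsilon)^2)$ comparisons, and measuring with $C(\gamma,\epsilon)(d+\sqrt n)$. If $\epsilon<(1-\gamma)/4$, measuring needs more than $\sqrt n/4$ comparisons, already for $d=1$.*

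| Noise class | Matching | Measuring |
|---|---|---|
| Flip-sign, unknown rate | $O(1)$ | $\Theta(\sqrt n)$ |
| Separated win rates | $n^{1-\Theta(\gamma\epsilon)}$ | $n^{1-\Theta(\gamma\epsilon)}$ |
| Bounded noise | $n^{1-\epsilon^{\Theta_\gamma(1)}}$ | $n^{1-\epsilon^{\Theta_\gamma(1)}}$ |

Table 1: Sample complexity as a function of $n$, in the parameter ranges of the theorems.

**Comparisons with Other Results.** Table 1 shows that both tasks are polynomially cheaper than the $\Theta(n)$ cost of learning the ranking [13]. It also shows how much rests on the common flip probability assumed in [3]. Once that probability may vary between 0 and any positive bound, the cost of matching to high accuracy rises from a constant to nearly linear.

## 5 Extensions

### 5.1 Features Known to Be Good

In the instances of Theorem 2, OPT is close to 1/2. The difficulty persists when the features are promised to be accurate.

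**Proposition 1 (Lower Bounds with Good Features).** *Let $R$ be a fixed positive integer and let $d=2$. Theorem 2 holds under the promise $\mathrm{OPT}\le1/R$, with ε replaced by $R\epsilon$ in its conditions and in δ.*

### 5.2 Other Families of Rankings

The upper bounds use linearity only to bound $\log|\mathcal N|$. They therefore hold for any family of rankings whose indicators $\mathbf 1[\pi_i>\pi_j]$ have VC dimension at most $d$. The lower bounds for matching use only one ranking and its reverse. Thus competing with the better of two given rankings already has the complexity shown in Table 1.

## 6 Conclusions

Feature error can be separated from comparison error with polynomially fewer comparisons than items. Under pair-dependent noise, the saving in the exponent is a power of the target accuracy, and this is unavoidable. We have not determined the exact power for bounded noise: as $\gamma\to0$, it lies between orders $\gamma^{-1/5}$ and $\gamma^{-2}$. The results are asymptotic in $n$, and the constants in EBH are too large for us to propose it as a practical method.

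## Appendix A: Proofs

We use *rooted tree functions*. A single vertex has the function 1. A tree whose root has child subtrees $T_1,\dots,T_l$ has the function $t_T=\prod_j(At_{T_j})$. In a colored tree, the integration over each child uses the measure of that child's color.

### Proof of Lemma 1

On each edge write $\hat A=A+(\hat A-A)$, and expand. The error becomes $\sum_{\varnothing\ne E'\subseteq E}Z_{E'}$, where $Z_{E'}$ has the centered factor exactly on the edges of $E'$. The batches are independent, so these terms have mean zero and are uncorrelated.

Suppose $E'$ has $j$ edges covering $v$ vertices. Since $E'$ is a forest, $v\ge j+1$. The term $Z_{E'}$ is an average of $m_0^j$ uncorrelated terms, one for each choice of an observation from each of its batches.

Centering in an independent coordinate is an orthogonal projection. The second moment of one such term is therefore at most that of its uncentered version. That version vanishes unless the $j$ sampled pairs assign items consistently to the $v$ vertices, which has probability $n^{v-2j}$. In that event its absolute value is at most $n^{2j-v}$. Hence
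$$\mathbb EZ_{E'}^2\le\frac{n^{2j-v}}{m_0^j}\le\Gamma^{-j}n^{j/k-1}\le\Gamma^{-j}.$$
Summing over $E'$ proves the lemma. □

### Proof of Lemma 2

Fix a set $U=\{i:r(i)>t/n\}$. For a history $z$ of any length, put $p=\langle f_z,\mathbf 1_U\rangle$ and $q=1-p$. Pairs inside $U$ cancel by antisymmetry, so
$$\langle f_z\mathbf 1_U,Af_z\rangle=\langle f_z\mathbf 1_U,A(f_z\mathbf 1_{U^c})\rangle=apq$$
for some $a\in[\gamma,1]$. The two extensions of $z$ therefore have $p_\pm=p(1\pm aq)$ and $q_\pm=q(1\mp ap)$.

Choose $x,y\in[0,\pi/2]$ with $\sin^2x=(1+aq)/2$ and $\sin^2y=(1-ap)/2$. Then
$$\tfrac12\big(\sqrt{p_+q_+}+\sqrt{p_-q_-}\big)=\sqrt{pq}\,\cos(x-y).$$
Also $a/2=\sin^2x-\sin^2y=\sin(x-y)\sin(x+y)$. It follows that
$$\cos(x-y)\le\sqrt{1-\gamma^2/4}\le e^{-\gamma^2/8}.$$
After $h$ rounds, $\mathbb E\sqrt{pq}\le\beta/2$. The probability that exactly one of $i,i'$ lies in $U$ is $2\mathbb E[pq]\le\mathbb E\sqrt{pq}$. Averaging this probability over $t=1,\dots,n$ gives $\mathbb E|r(i)-r(i')|$. □

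### Proof of Lemma 3

Take independent triples $(z,i,i')$ and $(z',j,j')$ as in Lemma 2. For fixed $i,i'$ and uniform $j$,
$$\mathbb E_j|S(i,j)-S(i',j)|=2|r(i)-r(i')|.$$
Changing one argument at a time gives $\mathbb E|S(i,j)-S(i',j')|\le2\beta$.

Given $(z,z')$, the pairs $(i,j)$ and $(i',j')$ are independent, and $A(i,j)$ has mean $M(z,z')$. Since $S(i,j)A(i,j)=|A(i,j)|$,
$$\mathbb E|M(z,z')|\ge\mathbb E[S(i',j')A(i,j)]\ge\mathbb E|A(i,j)|-2\beta.$$
Moreover $HM\ge|M|-2\xi$ entrywise. Hence
$$\mathbb E\big[|A(i,j)|-H(z,z')A(i,j)\big]\le2(\beta+\xi).$$
The integrand is zero when $i=j$. Otherwise it equals $|A(i,j)|\,|H(z,z')-S(i,j)|$, and $|A(i,j)|\ge\gamma$. The lemma follows because $c_H(\pi)=\mathbb E[H(z,z')S_\pi(i,j)]$ and $S_\pi(i,i)=0$. □

### Proof of Theorem 1

Haussler's bound [8] says that a class of sets of VC dimension at most $d$ has a τ-cover of size at most $e(d+1)(2e/\tau)^d$, in $L^1$ of any probability measure. Apply it with $\tau=\epsilon/3$ to the sets $\{(i,j):\mathbf w^T(\mathbf x_i-\mathbf x_j)>0\}$, under the uniform measure on pairs $i\ne j$. This gives $\mathcal N$ with $\log|\mathcal N|=O(d\log(2/\epsilon))$.

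Set $\xi=\gamma\epsilon/10$ and $h=\lceil8\gamma^{-2}\ln(1/\xi)\rceil$, so that $\beta\le\xi$. By (1), each $f_z$ is a linear combination of rooted tree functions with at most $2^h-1$ edges. The coefficients do not depend on $A$ or $n$. Thus $M(z,z')$ and $\langle f_z,S_\pi f_{z'}\rangle$ are fixed linear combinations of forest averages with at most
$$k=2^{h+1}-1\le4\,\xi^{-8\ln2/\gamma^2}\le\xi^{-7/\gamma^2}$$
edges. For the second quantity, the weight $G$ is $S_\pi$ evaluated at the two roots.

By (3), the stated sample size estimates all these quantities within ξ with probability 9/10. Lemma 3 then gives
$$|\hat c(\pi)-c(\pi)|\le4\xi/\gamma+\xi\le\epsilon/2\qquad\text{for all }\pi\in\mathcal N.\tag{4}$$
Also $|D(\pi,\mathbf s)-(1-c(\pi))/2|\le1/(2n)$. For $n\ge6/\epsilon$, every distance on $\mathcal N$ is therefore estimated within $\epsilon/3$. By the covering property of $\mathcal N$, Step 3 solves both tasks. □

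### Proof of Lemma 4

Let $m\le n^{1-1/k}$ and consider the multigraph of sampled pairs. The expected number of cycles of length $l\le k+1$, including loops and repeated pairs, is $O_k((m/n)^l)$. The expected number of trees with $k+1$ edges is $O_k(m^{k+1}/n^k)$. Both tend to zero. So with probability $1-o(1)$, the multigraph is a forest whose components have at most $k$ edges.

Given such a forest, the probability of an outcome vector is
$$\mathbb E\prod_t\frac{1+P_tA(s_{i_t},s_{j_t})}2.$$
Every term in its expansion is a product of tree integrals, and these agree under the three priors. The laws of the observations are therefore within $o(1)$ of each other in total variation.

Define $\Lambda(\pi)=n^{-2}\sum_{i\le n/2<j}S_\pi(i,j)$, and let $\hat\pi$ be the output of any algorithm. Condition on the observations, the algorithm's randomness, and the scores of the $o(n)$ sampled items. The other scores remain independent with their prior laws. Changing one of them changes $D$ by at most $2/n$, so the conditional variance of $D$ is $O(1/n)$. Computing its conditional mean gives
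$$D(\hat\pi,\mathbf s)=\tfrac12-\kappa\Delta\Lambda(\hat\pi)+o_P(1).\tag{5}$$

The three linear rankings have $\Lambda\to1/4$, $-1/4$ and $0$. Hence $\mathrm{OPT}\to1/2-|\kappa|\Delta/4$ in probability. Since $\Delta/4>2\epsilon$, measuring would distinguish $\kappa=1$ from $\kappa=0$ with success probability $2/3-o(1)$ under each. Matching would force $\kappa\Lambda(\hat\pi)>0$ with probability at least $2/3-o(1)$ for both $\kappa=\pm1$. Each conclusion contradicts the total variation bound. □

### Proof of Theorem 2(a)

Fix $k\ge1$. Put $\rho=(1-\gamma)/2$, $\ell=\lceil4/\rho\rceil$ and $K=4k^2\ell+1$. Let Π be the orthogonal projection of $\mathbb R^K$ onto the polynomials of degree at most $k$.

We first bound the entries of Π. Markov's inequality [4] says that such a polynomial satisfies $\|p'\|_\infty\le2k^2\|p\|_\infty/(K-1)$ on $[1,K]$. So $|p|\ge\|p\|_\infty/2$ on a closed subinterval of length $\ell$, which contains at least $\ell$ integers. Consequently
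$$\Pi_{aa}=\max_{p\ne0}\frac{p(a)^2}{\sum_{a'}p(a')^2}\le\frac4\ell\le\rho.$$
Since Π is positive semidefinite, $|\Pi_{aa'}|\le\rho$ for all $a,a'$.

Order $\Omega=[K]\times[0,1)$ lexicographically and identify it with an interval. Define
$$A\big((a,u),(a',u')\big)=\frac{1+\gamma}2\operatorname{sgn}(a-a')+(I-\Pi)_{aa'}\operatorname{sgn}(u-u').$$
Then $A(x,y)\in[\gamma,1]$ for $x>y$. Let $\mu_1$ be uniform on $\{u\ge1/2\}$ and $\mu_2$ uniform on $\{u<1/2\}$. Pairs from different blocks cancel in the gap, so $\Delta=1/K$.

Let $p$ be a polynomial of degree at most $k$ in the block index. Since $(I-\Pi)p=0$, both measures give
$$(Ap)(a,u)=\frac{1+\gamma}{2K}\sum_{a'}\operatorname{sgn}(a-a')\,p(a').$$
This is a polynomial in $a$ of degree at most $\deg p+1$. By induction, the function of a rooted tree with $e\le k$ edges is a polynomial in $a$ of degree at most $e$, and it does not depend on the coloring. Its integral is the same under $\mu_1$ and $\mu_2$. So the template is $k$-blind.

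Finally, $K\le37k^2/(1-\gamma)$. The choice $k=\lfloor\sqrt{(1-\gamma)/(300\epsilon)}\rfloor$ gives $\Delta>8\epsilon$ and $1/k\le35\sqrt{\epsilon/(1-\gamma)}$. Apply Lemma 4. □

### Proof of Theorem 2(b)

Put $\eta=2\gamma^{1/5}\le1/10$ and $\lambda=1+\eta$. Call an antisymmetric kernel $A$ on an ordered probability space *admissible* if:

- (i) $\eta/16\le A(x,y)\le2\eta^{-4}$ whenever $x>y$;
- (ii) $b=A\mathbf 1$ satisfies $|b|\le\eta^{-2}/2$ and $\int b_+\le1-2\eta$.

Here $b_\pm$ are the positive and negative parts of $b$. They have equal integrals, by antisymmetry. For an admissible kernel put $G^\pm=b_\pm+1-\int b_+$. Then
$$2\eta\le G^\pm\le\eta^{-2},\qquad\int G^\pm=1,\qquad G^+-G^-=b.\tag{6}$$

**The base.** On $\Omega_0=\{1,2\}\times[0,1)$, with the uniform measure and lexicographic order, let
$$A\big((a,u),(a',u')\big)=\operatorname{sgn}(a-a')+\tfrac12(-1)^{a+a'}\operatorname{sgn}(u-u').$$
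Here $b=\pm1/2$ depends only on $a$, and the kernel is admissible. Let $\chi=1$ for $u\ge1/2$ and $\chi=-1$ otherwise. Then $A\chi=0$.

**Adding a layer.** Let $(\Omega',A')$ be admissible, with functions $G^\pm$. Add four uniform copies of $[0,1)$, each with coordinate $u$, in the order
$$T_1>T_2>\Omega'>B_2>B_1.$$
Define a measure ν and four functions by the following table.

| | $T_1$ | $T_2$ | $\Omega'$ | $B_2$ | $B_1$ |
|---|---|---|---|---|---|
| mass | $4\eta$ | $\eta^3$ | $1$ | $\eta^3$ | $4\eta$ |
| $\varphi$ | $\eta$ | $0$ | $0$ | $\lambda$ | $0$ |
| $\bar\varphi$ | $0$ | $\lambda$ | $0$ | $0$ | $\eta$ |
| $v$ | $-\lambda/(4\eta)$ | $0$ | $G^-$ | $\eta^{-2}$ | $0$ |
| $\bar v$ | $0$ | $\eta^{-2}$ | $G^+$ | $0$ | $-\lambda/(4\eta)$ |

The total mass is $Z=1+8\eta+2\eta^3$, and the new probability measure is $\nu/Z$. Put $\psi=\varphi-\bar\varphi$ and $\alpha=\lambda^3/(16\eta^4)$. Let $\zeta=v-\bar v$ outside $\Omega'$ and $\zeta=0$ on $\Omega'$. Write $(f\wedge g)(x,y)=f(x)g(y)-g(x)f(y)$.

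Keep $A=A'$ on $\Omega'\times\Omega'$. On all other pairs set
$$A(x,y)=\big(\alpha\,\varphi\wedge\bar\varphi+\bar v\wedge v+\mathbf 1\wedge\psi\big)(x,y)+\eta^3\zeta(x)\zeta(y)\operatorname{sgn}(u_x-u_y).\tag{7}$$

**Condition (i).** For $x>y$, substitution gives the following values. The sign ± indicates the range of the last term in (7).

| Location of $x,y$ | $A(x,y)$ |
|---|---|
| $T_1,T_1$ | $\eta\lambda^2/16$ |
| $T_2,T_2$ | $1/\eta$ |
| $T_1,T_2$ | $(\lambda^4+4\lambda)/(16\eta^3)-\lambda-\eta\pm\lambda/4$ |
| $T_1,\Omega'$ | $\lambda G^+(y)/(4\eta)-\eta$ |
| $T_2,\Omega'$ | $\eta^{-2}G^-(y)+\lambda$ |
| $T_1,B_2$ | $1\pm\lambda/4$ |
| $T_1,B_1$ | $\lambda^2/(16\eta)-2\eta\pm\eta\lambda^2/16$ |
| $T_2,B_2$ | $(1-\lambda^5/16)\eta^{-4}+2\lambda\pm1/\eta$ |

The remaining cases are mirror images of these, with $G^+$ and $G^-$ exchanged. By (6) and $\eta\le1/10$, every value lies in $[\eta/16,2\eta^{-4}]$.

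**An invariant subspace.** Let $L=\operatorname{span}\{\mathbf 1,\varphi,\bar\varphi\}$. Its members are constant on each of the five pieces. The first table and (6) show that $v$, $\bar v$ and ζ are ν-orthogonal to $L$. Hence the term $\bar v\wedge v$ annihilates $L$. So does the last term of (7), which sends $f\in L$ to $\eta^3\zeta(x)(2u_x-1)\int\zeta f\,d\nu$.

On $\Omega'\times\Omega'$, formula (7) would give $G^+\wedge G^-$. Its row integrals are $G^+-G^-=A'\mathbf 1$. So we may use (7) on all pairs when applying $A$ to $f\in L$. This gives
$$\int A(\cdot,y)f(y)\,d\nu(y)=\alpha\big(\varphi\langle\bar\varphi,f\rangle_\nu-\bar\varphi\langle\varphi,f\rangle_\nu\big)+\langle\psi,f\rangle_\nu-\psi\langle\mathbf 1,f\rangle_\nu\ \in L.\tag{8}$$

**Condition (ii).** Let $\omega=\int\varphi\,d\nu=\eta^2(4+\lambda\eta)$, and note that $\alpha\omega\ge25>Z$. By (8), the new win rate is $b=(\alpha\omega-Z)\psi/Z$. Thus $|b|\le\alpha\omega\lambda\le\eta^{-2}/2$, and
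$$\int b_+\,\frac{d\nu}Z\le\frac{\alpha\omega^2}{Z^2}=\frac{\lambda^3(1+\lambda\eta/4)^2}{Z^2}\le\frac{\lambda^4}{Z^2}\le\frac1Z\le1-2\eta.$$
The new kernel is therefore admissible. Moreover, $b_+$ and $b_-$ are multiples of $\varphi$ and $\bar\varphi$, so the new functions $G^\pm$ belong to $L$.

**Each layer doubles the tree size.** Add $J$ layers to obtain $\Omega_0\subset\dots\subset\Omega_J$, with final probability measure μ. For $l\ge1$, let $L_l$ be the space $L$ on $\Omega_l$. It has three properties.

1. Its members are constant on $\Omega_{l-1}$.
2. Integration against $A$ over $\Omega_l$ preserves it, by (8).
3. For $y\notin\Omega_l$, the restriction of $A(\cdot,y)$ to $\Omega_l$ belongs to it.

To see the third property, suppose $y\in\Omega_{l'+1}\setminus\Omega_{l'}$ with $l'\ge l$. On $\Omega_{l'}$, the function $A(\cdot,y)$ is a combination of $\mathbf 1,G^+,G^-$, so it lies in $L_{l'}$. If $l'>l$, it is then constant on $\Omega_l$. The same argument shows that for $y\notin\Omega_0$, the restriction of $A(\cdot,y)$ to $\Omega_0$ depends only on the block index.

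We claim that, under μ, every rooted tree function with fewer than $2^{J-l}$ edges is constant on $\Omega_l$. This is trivial for $l=J$. Assume it for some $l\ge1$ and put $w=2^{J-l}$. We show, by induction on the number of edges, that every tree function with fewer than $2w$ edges restricts to a member of $L_l$.

The single vertex gives $\mathbf 1\in L_l$. If the root has one child, split the integral into $\Omega_l$ and its complement, and use properties 2 and 3. If the root has several children, the function is a product of two smaller tree functions. One of them has fewer than $w$ edges and is constant on $\Omega_l$, while the other restricts to $L_l$. Property 1 now proves the claim for $l-1$.

**The template.** Extend χ by zero outside $\Omega_0$. It is orthogonal on $\Omega_0$ to every function of the block index, so $A\chi=0$ on all of $\Omega_J$. Put $\mu_1=(1+\chi)\mu$ and $\mu_2=(1-\chi)\mu$.

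A tree function $t$ with fewer than $2^J$ edges is constant on $\Omega_0$. Hence $A(\chi t)=0$ and $\int\chi t\,d\mu=0$. Working upward from the leaves, we see that the colors have no effect on any tree integral with at most $k=2^J-1$ edges. The gap is
$$\Delta=2\iint\chi(x)\operatorname{sgn}(x-y)\,d\mu(x)\,d\mu(y)=\tfrac12\mu(\Omega_0)^2=\tfrac12Z^{-2J}\ge\tfrac12e^{-18\eta J}.$$
Divide $A$ by $2\eta^{-4}$. This gives a $k$-blind template whose values for $x>y$ lie in $[\eta^5/32,1]=[\gamma,1]$.

Take the largest $J$ with $e^{-18\eta J}>16\epsilon$. For $\epsilon\le10^{-6}$ we have $J-1\ge\ln(1/\epsilon)/(36\eta)$. Therefore $k\ge2^{J-1}\ge\epsilon^{-\gamma^{-1/5}/104}$, and Lemma 4 applies. □

### Proof of Theorem 3

In this proof, $c$ and $C$ denote positive absolute constants.

**Upper bound.** The Jackson kernel [4] is an even, nonnegative trigonometric polynomial of degree at most $k$. On $[-\pi,\pi]$ it has integral one and second moment $O(k^{-2})$. Convolve it with $\operatorname{sgn}\cos\theta$ and substitute $t=2\cos\theta$. The distance from θ to the nearest jump is at least $|t|/2$. By Chebyshev's inequality, we obtain a polynomial $p$ of degree at most $k$ with
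$$|p(t)-\operatorname{sgn}t|\le C\min\{1,(kt)^{-2}\}\qquad\text{for }|t|\le2.$$
On $\mathcal W_\gamma$, summing over rank differences gives
$$\mathbb E_{i,j}\big|p(b(i)-b(j))-S(i,j)\big|\le C\Big(3n^{-1/3}+\frac4{k\gamma}\Big).$$
This is at most $\epsilon/4$ for some $k=O(1/(\gamma\epsilon))$ and all large $n$.

The quantity $\mathbb E_{i,j}[S_\pi(i,j)\,p(b(i)-b(j))]$ is a fixed linear combination of forest averages. Each forest consists of two stars with at most $k$ edges in total. By (3) we can estimate this quantity within $\epsilon/4$ for all $\pi\in\mathcal N$. This gives the accuracy $\epsilon/2$ of (4), and we conclude as in Theorem 1.

**Lower bound.** Take $\Omega=[-1,1]$ and $A(x,y)=(x-y)/2$. The product over the edges of a tree with at most $k$ edges has degree at most $k$ in each variable. So any two densities with the same first $k$ moments give a $k$-blind template.

Let $N$ be the largest odd integer at most $1/(8\gamma)$, so that $N\ge1/(24\gamma)$. With the Chebyshev polynomial $T_N$, define the polynomials
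$$q_0(x)=\frac{T_N(x)^2}{Nx^2},\qquad q(x)=(1-x^2)q_0(x).$$
Since $|T_N(x)|=|\sin(N\arcsin x)|\le\min\{1,N|x|\}$, we have $0\le q_0\le N$ and $\int q_0\le4$.

Put $K=k+10N$ and $\Psi(\cos\theta)=q(\cos\theta)\sin K\theta$ for $\theta\in[0,\pi]$. If $\deg p\le k$, then $\sin\theta\,(qp)(\cos\theta)$ is a sine polynomial of degree less than $K$. Hence $\int\Psi p\,dx=0$. Since $\Psi(\pm1)=0$, integration by parts also gives $\int\Psi'p\,dx=0$.

Bernstein's inequality [4] says that a trigonometric polynomial τ of degree $l$ satisfies $\|\tau'\|\le l\|\tau\|$, in both $L^\infty$ and $L^1$. Apply the first form to $q_0(\cos\theta)$ and the second to $q(\cos\theta)$. This gives $\|q'\|_\infty\le2N^2$ and $\int|q'|\le8N$. Also $|\Psi'|\le|q'|+Kq_0$. So $g_0=|\Psi|+|\Psi'|/K$ satisfies $g_0\le3N$ and $\int g_0\le9$.

Add a nonnegative constant to $g_0/9$ to obtain a probability density $g\le N$. For signs $\sigma_1,\sigma_2$, consider the densities
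$$g+\frac{\sigma_1\Psi}9\qquad\text{and}\qquad g+\frac{\sigma_2\Psi'}{9K}.$$
They are bounded by $2N$ and have the same first $k$ moments. Since $\int\operatorname{sgn}(x-y)\Psi'(y)\,dy=2\Psi(x)$, the average of $\sigma_1\sigma_2\Delta$ over the four choices of signs is $2\int\Psi^2/(81K)$.

On $|\theta-\pi/2|\le1/(2N)$ we have $q(\cos\theta)\ge3N/\pi^2$, and $\sin^2K\theta$ has average at least 2/5. So $\int\Psi^2=\Omega(N)$. Some choice of signs, after exchanging the densities if necessary, therefore has
$$\Delta\ge\frac{cN}{k+10N}.$$
For $\epsilon\le\epsilon_0$, this exceeds $8\epsilon$ for some $k=\Omega(N/\epsilon)=\Omega(1/(\gamma\epsilon))$.

It remains to check that the priors lie in $\mathcal W_\gamma$. By the Dvoretzky–Kiefer–Wolfowitz inequality applied to each half, the empirical distribution function of the scores is uniformly within $n^{-1/3}/4$ of its mean, with probability $1-o(1)$. That mean is $2N$-Lipschitz. So whenever $r(i)-r(j)\ge n^{-1/3}$,
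$$b(i)-b(j)=\frac{s_i-s_j}2\ge\frac{r(i)-r(j)}{8N}\ge\gamma\,(r(i)-r(j)).$$
Lemma 4 completes the proof. □

### Proof of Theorem 4

The variable $P_tS_\pi(i_t,j_t)$ has mean $a\,c(\pi)$. By Hoeffding's inequality, $O(d\log(2/\epsilon)/(\gamma\epsilon)^2)$ comparisons estimate these means on $\mathcal N$ within any fixed small multiple of $\gamma\epsilon$. Since $a\ge\gamma$, maximizing the estimate solves matching.

For measuring we also need $a$. We have $\langle A\mathbf 1,A\mathbf 1\rangle=a^2(n^2-1)/(3n^2)$, and the left side is a forest average with two edges. By Lemma 1, $C(\gamma,\epsilon)\sqrt n$ comparisons determine $a$ within a small multiple of $\gamma\epsilon$. Dividing by this estimate gives the accuracy $\epsilon/2$ of (4).

For the lower bound, give item $i$ the feature $i$ and compare two models.

- In the first, $s_i=i$ and $a=\gamma$. Here $\mathrm{OPT}=0$.
- In the second, $a=1$ and $s_i=\sigma_ii$, where the $\sigma_i$ are independent signs of mean γ. Here $S(i,j)=\sigma_i$ for $i>j$, so $\mathrm{OPT}\to(1-\gamma)/2$ in probability.

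If the $2m$ sampled indices are distinct, the outcomes have the same law in both models. The total variation distance is therefore at most $2m^2/n$, which is at most 1/8 when $m\le\sqrt n/4$. Since $(1-\gamma)/2>2\epsilon$, no estimator can succeed with probability 2/3 in both models. □

### Proof of Proposition 1

Split the items into $R$ bands of nearly equal size. Inside each band use an independent copy of prior κ, with the same κ in all bands. Shift the scores so that the bands are ordered by their index, and make comparisons between bands noiseless. The two features are the band index and the position within the band.

Comparisons between bands carry no information about κ. The total variation bound in Lemma 4 is therefore unchanged. By (5), pairs inside bands contribute
$$R^{-1}\big(\tfrac12-\kappa\Delta\bar\Lambda(\hat\pi)\big)+o_P(1)$$
to $D$, where $\bar\Lambda$ is the average of Λ over the bands. Pairs in different bands contribute a nonnegative amount.

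Inside the bands, a linear ranking follows position, reverses it, or ties all items. Each option can be combined with the correct order of the bands. Hence $\mathrm{OPT}\to R^{-1}(1/2-|\kappa|\Delta/4)$, and the promise holds with probability tending to one. The last paragraph of the proof of Lemma 4 now applies whenever $\Delta>8R\epsilon$. The templates of Theorem 2, built for accuracy $R\epsilon$, satisfy this condition. □
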